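\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\as}{\stackrel{\mathrm{a.s.}}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}

\numberwithin{equation}{section}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}

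\begin{document}

\begin{center}
{\bfseries\Large A short martingale proof of the asymptotic properties\\[2mm]
of the maximum likelihood estimator\\[2mm]
for the growth rate of a stable CIR process}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Barczy, Ben Alaya, Kebaier and Pap proved that the maximum likelihood estimator (MLE) of the
growth rate of a continuously observed stable Cox--Ingersoll--Ross process is strongly
consistent, asymptotically normal in the subcritical case, and asymptotically mixed normal in the
supercritical case. We derive all of this, with the same hypotheses and limit laws, from one
exponential local martingale given by It\^o's formula. The proof uses neither ergodicity, nor the
affine transform formula, nor the Markov property. The same martingale shows that in the critical
case, which those authors left open, the MLE is asymptotically mixed normal with rate
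$T^{\alpha/2}$.
\end{abstract}

\section{Introduction}

The $\alpha$-stable Cox--Ingersoll--Ross (CIR) process is the non-negative solution of the SDE
\begin{equation}\label{SDE}
 \dd Y_t=(a-bY_t)\,\dd t+\sigma\sqrt{Y_t}\,\dd W_t+\delta\,Y_{t-}^{1/\alpha}\,\dd L_t,
 \qquad t\geq0,\qquad Y_0=y_0 .
\end{equation}
Throughout, $a,\sigma,y_0\geq0$, $b\in\RR$, $\delta>0$ and $\alpha\in(1,2)$ are constants, $W$ is
a standard Wiener process, and $L$ is an independent centered L\'evy process without Gaussian
part, with L\'evy measure
\[
 m(\dd z):=\frac{z^{-1-\alpha}}{\alpha\Gamma(-\alpha)}\,\dd z,\qquad z>0 .
\]
The cases $b>0$, $b=0$ and $b<0$ are called subcritical, critical and supercritical.

Barczy, Ben Alaya, Kebaier and Pap \cite{BBKP} studied the MLE $\hb_T$ of $b$ based on
$(Y_t)_{t\in[0,T]}$, the other parameters being known; for the diffusion CIR process see
Overbeck \cite{Ove}. Their main result \cite[Theorems 5.1, 6.2 and 7.4]{BBKP} says that if
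$a,\sigma>0$, then, as $T\to\infty$,
\begin{align}
 \hb_T&\as b &&\text{for every $b\in\RR$,}\label{main1}\\
 \sqrt T\,(\hb_T-b)&\distr\cN(0,\sigma^2b/a) &&\text{if $b>0$,}\label{main2}\\
 \ee^{-bT/2}(\hb_T-b)&\distr\sigma Z\,(-V/b)^{-1/2} &&\text{if $b<0$,}\label{main3}\\
 \frac1\sigma\Bigl(\int_0^TY_s\,\dd s\Bigr)^{1/2}(\hb_T-b)&\distr\cN(0,1)
   &&\text{if $b\ne0$.}\label{main4}
\end{align}
Here $V=\lim_{t\to\infty}\ee^{bt}Y_t$ is positive and has the Laplace transform \eqref{LapV}, and
$Z$ is standard normal and independent of $V$. As usual, the martingale limit theorems reduce
these statements to the growth of $\int_0^TY_s\,\dd s$, and this is where the work lies. In
\cite{BBKP} each case has its own method, based on the theory of continuous state branching
processes with immigration (CBI processes).

For $b>0$ the method is the exponential ergodicity theorem of Li and Ma \cite{LiMa}.
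Abdellatif et al.\ \cite{AFKR} later noted that the time averages of a subcritical CBI process
converge in $L^1$ as a consequence of ergodicity in the Wasserstein distance. They also gave a
direct proof of convergence in $L^2$, under a second moment condition which stable jumps do not
satisfy.

For $b=0$ the proof in \cite{BBKP} uses the affine transform formula for
$(Y_t,\int_0^tY_s\,\dd s)$ and a study of the associated Riccati-type equation at infinity. It
gives consistency, but no limit law. In discrete time, Kevei and Kubatovics
\cite[Theorem 6]{KK} have since found positive stable limits for the partial sums of stationary
critical Galton--Watson processes with immigration.

For $b<0$, two derivations of the law of $V$ are given in \cite{BBKP}, the second following an
idea of Foucart. Foucart, Ma and Yuan \cite[Theorem 2]{FMY} treated general supercritical CBI
processes by adapting the martingale of Grey \cite{Grey}. All three arguments find the law of the
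limit by passing to the limit in the Laplace transform of the transition kernel.

Our proof of \eqref{main1}--\eqref{main4} is arranged as follows. Section \ref{sec_prel} fixes
the notation. Section \ref{sec_mart} introduces the exponential local martingale and contains the
main observation: since a positive local martingale has bounded paths, for every $c>b$ there is a
finite random variable $C$ with
\begin{equation}\label{key}
 Y_t+c\int_0^tY_s\,\dd s\geq at-C,\qquad t\geq0 .
\end{equation}
This is a linear differential inequality for the integral, which can be solved path by path. In
Section \ref{sec_MLE} we derive the MLE, and \eqref{key} gives \eqref{main1} for all $b$ at once.
In Section \ref{sec_sub} we note that for $b>0$ the resulting lower bound matches the mean, which
forces the law of large numbers behind \eqref{main2}. Section \ref{sec_crit} finds the limit law
for $b=0$; it is an addition and is not needed for \eqref{main1}--\eqref{main4}. In Section
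\ref{sec_super} the existence, law and positivity of $V$ are read off from one bounded
martingale. The two general martingale limit theorems we use, which are also used in
\cite{BBKP}, are stated and proved in Appendix \ref{app}.

We close by separating what is new from what is borrowed. The exponential local martingale is
standard for CBI processes, see Li \cite{Li2}. For a constant exponent it is Wald's martingale
seen through the Lamperti-type time change of Caballero et al.\ \cite{CPU}, and in Section
\ref{sec_super} it is the martingale of \cite{Grey,FMY}. The function $K$ of that section comes
from Li \cite[Proposition 3.14]{Li} and \cite{BBKP}. Our contributions are the use of \eqref{key}
in place of both ergodic theory and the Riccati analysis, the remark that the mean of Grey's
martingale already gives the whole law of $V$, and the critical limit law of the MLE, which we
have not seen elsewhere. The only fact about \eqref{SDE} that we quote is that it has a unique
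solution.

\section{Preliminaries}\label{sec_prel}

We work on a space $(\Omega,\cF,(\cF_t)_{t\geq0},\PP)$ with the usual conditions, on which
$(W,L)$ is an $(\cF_t)$-L\'evy process. The arrows $\as$, $\stoch$ and $\distr$ stand for
convergence almost surely, in probability and in law. The letter $Z$ always denotes a standard
normal variable independent of the other variables in the same limit.

By Fu and Li \cite[Corollary 6.3]{FuLi}, \eqref{SDE} has a pathwise unique non-negative
c\`adl\`ag strong solution. Pathwise uniqueness implies uniqueness in law, by the
Yamada--Watanabe theorem (see \cite{BLP} for equations with jumps). Put
\[
 A_t:=\int_0^tY_s\,\dd s,\qquad M_t:=\int_0^t\sqrt{Y_s}\,\dd W_s,\qquad
 J_t:=\delta\int_0^tY_{s-}^{1/\alpha}\,\dd L_s ,
\]
so that
\begin{equation}\label{dec}
 Y_t=y_0+at-bA_t+\sigma M_t+J_t .
\end{equation}
Here $M$ is a continuous local martingale with $\langle M\rangle=A$, and $J$ is a purely
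discontinuous local martingale with the same jumps as $Y$. The image of $m$ under $z\mapsto cz$
is $c^\alpha m$ for $c>0$, so the jump measure of $Y$ has compensator
$\delta^\alpha Y_t\,\dd t\,m(\dd z)$. The branching mechanism is
\begin{equation}\label{R}
 R(\lambda):=b\lambda+\frac{\sigma^2}2\lambda^2
   +\delta^\alpha\int_0^\infty(\ee^{-\lambda z}-1+\lambda z)\,m(\dd z)
 =b\lambda+\frac{\sigma^2}2\lambda^2+\frac{\delta^\alpha}\alpha\lambda^\alpha,
 \qquad\lambda\geq0 .
\end{equation}
Note that $\lambda\mapsto R(\lambda)/\lambda$ is an increasing bijection from $(0,\infty)$ onto
$(b,\infty)$.

We need the usual first moment bound, in a form that survives a change of measure.

\begin{Lem}\label{Lem_mean}
Let $X_t=y_0+\int_0^t(a+\beta_sX_s)\,\dd s+N_t$ be non-negative, where $N$ is a local martingale
with $N_0=0$, and $(\beta_s)_{s\geq0}$ is a bounded predictable process with
$\beta_s\leq\beta$ for a constant $\beta\in\RR$. Then
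$\EE X_t\leq y_0\ee^{\beta t}+a\int_0^t\ee^{\beta s}\,\dd s$ for all $t\geq0$.
\end{Lem}

\begin{proof}
Integration by parts gives
$0\leq\ee^{-\beta t}X_t\leq y_0+a\int_0^t\ee^{-\beta s}\,\dd s+\int_0^t\ee^{-\beta s}\,\dd N_s$.
So the last term is a local martingale bounded below on bounded time intervals. It is therefore a
supermartingale, and its mean is at most $0$.
\end{proof}

\section{An exponential local martingale for $Y_t$ and $\int_0^tY_s\,\dd s$}\label{sec_mart}

\begin{Lem}\label{Lem_mart}
If $f$ is a non-negative $C^1$ function on $[0,\infty)$ or on $[0,T]$, then
\[
 \cE^f_t:=\exp\Bigl\{-f(t)Y_t+a\int_0^tf(s)\,\dd s
   +\int_0^t\bigl(f'(s)-R(f(s))\bigr)Y_s\,\dd s\Bigr\}
\]
is a positive local martingale on that interval, and hence a supermartingale.
\end{Lem}

\begin{proof}
By It\^o's formula, $\ee^{-f(t)Y_t}$ is a local martingale plus the time integral of
\[
 \ee^{-fY}\Bigl(-f'Y-f\cdot(a-bY)+\frac{\sigma^2}2f^2Y
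   +\delta^\alpha Y\int_0^\infty(\ee^{-fz}-1+fz)\,m(\dd z)\Bigr).
\]
By \eqref{R} this equals $-\ee^{-fY}\bigl(af+(f'-R(f))Y\bigr)$. The remaining factor of $\cE^f$
is continuous and of finite variation, and by the product rule it cancels this drift.
\end{proof}

For the constant function $f=\lambda>0$ we get the supermartingale
\begin{equation}\label{Wald}
 \cE^\lambda_t=\exp\{-\lambda Y_t+a\lambda t-R(\lambda)A_t\},\qquad t\geq0 .
\end{equation}

\begin{Pro}\label{Pro_growth}
Let $a>0$ and $b\in\RR$. Then $\PP(A_T>0)=1$ for every $T>0$, and for every $c>\max(b,0)$,
\begin{equation}\label{liminf}
 \liminf_{t\to\infty}\frac{A_t}t\geq\frac ac\qquad\text{almost surely.}
\end{equation}
\end{Pro}

\begin{proof}
On $\{A_T=0\}$ we have $Y_{T/2}=A_{T/2}=0$, by right continuity. Hence
$\ee^{a\lambda T/2}\,\PP(A_T=0)\leq\EE\cE^\lambda_{T/2}\leq1$ for all $\lambda>0$, which gives
the first claim.

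Now choose $\lambda>0$ with $R(\lambda)=c\lambda$. Then
$\cE^\lambda_t=\exp\{-\lambda(Y_t+cA_t-at)\}$. Almost every path of a positive supermartingale is
bounded on $[0,\infty)$, so \eqref{key} holds with a finite random $C\geq0$. Therefore
\[
 A_t=\int_0^t\ee^{-c(t-s)}(Y_s+cA_s)\,\dd s\geq\int_0^t\ee^{-c(t-s)}(as-C)\,\dd s
 \geq\frac{at}c-\frac a{c^2}-\frac Cc ,
\]
and \eqref{liminf} follows.
\end{proof}

\section{Existence, uniqueness and consistency of the MLE}\label{sec_MLE}

Write $\PP_{b,T}$ for the law of $(Y_t)_{t\in[0,T]}$ when the parameter is $b$. The likelihood
ratio below is that of \cite[Section 4]{BBKP}. We obtain it from Girsanov's theorem by the
standard localization argument.

\begin{Pro}\label{Pro_MLE}
Let $a,\sigma,T>0$ and $b,b'\in\RR$. Then $J_T$ is almost surely equal to a measurable function
of $(Y_t)_{t\in[0,T]}$ which does not depend on $b$. The laws $\PP_{b',T}$ and $\PP_{b,T}$ are
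equivalent, with
\begin{equation}\label{LR}
 \log\frac{\dd\PP_{b',T}}{\dd\PP_{b,T}}(Y)
 =-\frac{b'-b}{\sigma^2}\,(Y_T-y_0-aT-J_T)-\frac{(b')^2-b^2}{2\sigma^2}\,A_T .
\end{equation}
Almost surely there is a unique MLE, namely
\begin{equation}\label{MLE}
 \hb_T=-\frac{Y_T-y_0-aT-J_T}{A_T}=b-\sigma\,\frac{M_T}{A_T}.
\end{equation}
\end{Pro}

\begin{proof}
The difference between $J_T$ and the statistic
\[
 \sum_{t\leq T}\Delta Y_t\,\mathbf 1_{\{\Delta Y_t>\varepsilon\}}
 -\delta^\alpha A_T\int_\varepsilon^\infty z\,m(\dd z)
\]
is the compensated sum of the jumps of size at most $\varepsilon$. Its second moment is
$\delta^\alpha\EE(A_T)\int_0^\varepsilon z^2\,m(\dd z)$, which is $O(\varepsilon^{2-\alpha})$ by
Lemma \ref{Lem_mean}. So along $\varepsilon=2^{-k}$ these statistics converge to $J_T$ almost
surely, whatever $b$ is.

Put $\gamma:=(b-b')/\sigma$ and $D_t:=\exp\{\gamma M_t-\gamma^2A_t/2\}$. By \eqref{dec}, the
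right side of \eqref{LR} is $\log D_T$. We check that $\EE D_T=1$. Let
$\tau_n:=T\wedge\inf\{t:A_t\geq n\}$. By Novikov's criterion $\QQ_n:=D_{\tau_n}\cdot\PP$ is a
probability measure, and by Girsanov's theorem $M_t-\gamma A_{t\wedge\tau_n}$ and $J_t$ are
$\QQ_n$-local martingales. Lemma \ref{Lem_mean} applies to $Y$ under $\QQ_n$ with
$\beta_s\in\{-b,-b'\}$, so $\sup_n\EE_{\QQ_n}A_T<\infty$. Hence
\[
 1\geq\EE D_T\geq\EE\bigl(D_T\mathbf 1_{\{A_T<n\}}\bigr)=\QQ_n(A_T<n)\to1
 \qquad\text{as $n\to\infty$.}
\]
Let $\QQ:=D_T\cdot\PP$ and $W'_t:=W_t-\gamma\int_0^{t\wedge T}\sqrt{Y_s}\,\dd s$. As $D$ is
continuous, Girsanov's theorem shows that $(W',L)$ has under $\QQ$ the same deterministic
characteristics as $(W,L)$ under $\PP$, so it is an $(\cF_t)$-L\'evy process with the same law
\cite[Theorems III.3.24 and II.4.15]{JS}. On $[0,T]$ the process $Y$ solves \eqref{SDE} with
$(b',W')$ in place of $(b,W)$, so its law under $\QQ$ is $\PP_{b',T}$. Since $D_T$ is a positive
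function of the path of $Y$, this proves the equivalence and \eqref{LR}.

Finally, $A_T>0$ almost surely, so \eqref{LR} is a strictly concave quadratic function of $b'$.
Its maximizer is \eqref{MLE}, where the second equality is \eqref{dec}.
\end{proof}

\begin{Thm}\label{Thm_cons}
Let $a,\sigma>0$ and $b\in\RR$. Then $\hb_T\as b$ as $T\to\infty$.
\end{Thm}

\begin{proof}
By \eqref{liminf}, $A_T\as\infty$. So $M_T/A_T\as0$ by Theorem \ref{Thm_mart}(i).
\end{proof}

Each limit law below comes from a convergence of the form
\begin{equation}\label{joint}
 \Bigl(\frac{M_T}{\sqrt{r_T}},\frac{A_T}{r_T}\Bigr)\distr(\sqrt\eta\,Z,\eta)
 \qquad\text{as $T\to\infty$,}
\end{equation}
with deterministic $r_T>0$. Indeed, if $\PP(0<\eta<\infty)=1$, then \eqref{joint}, \eqref{MLE},
the continuous mapping theorem and the symmetry of $Z$ give
\begin{equation}\label{transfer}
 \sqrt{r_T}\,(\hb_T-b)\distr\frac{\sigma Z}{\sqrt\eta}
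 \qquad\text{and}\qquad
 \frac{\sqrt{A_T}}\sigma\,(\hb_T-b)\distr\cN(0,1).
\end{equation}

\section{Asymptotic behavior of the MLE in the subcritical case}\label{sec_sub}

\begin{Thm}\label{Thm_sub}
Let $a,\sigma>0$ and $b>0$. Then, as $T\to\infty$, we have $A_T/T\to a/b$ in $L^1$, and
\[
 \sqrt T\,(\hb_T-b)\distr\cN\Bigl(0,\frac{\sigma^2b}a\Bigr),\qquad
 \frac{\sqrt{A_T}}\sigma\,(\hb_T-b)\distr\cN(0,1).
\]
\end{Thm}

\begin{proof}
Letting $c\downarrow b$ along a sequence in \eqref{liminf}, we see that the bounded variables
$(a/b-A_T/T)^+$ tend to $0$ almost surely. Lemma \ref{Lem_mean} with $\beta=-b$ gives
$\EE A_T\leq(y_0+aT)/b$. Hence, as in Scheff\'e's lemma,
\[
 \EE\Bigl|\frac{A_T}T-\frac ab\Bigr|
 =\EE\Bigl(\frac{A_T}T-\frac ab\Bigr)+2\EE\Bigl(\frac ab-\frac{A_T}T\Bigr)^{\!+}
 \leq\frac{y_0}{bT}+o(1).
\]
Theorem \ref{Thm_mart}(ii) now gives \eqref{joint}, and so \eqref{transfer}, with $r_T=T$ and
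$\eta=a/b$.
\end{proof}

\section{Asymptotic behavior of the MLE in the critical case}\label{sec_crit}

For $b=0$, the result of \cite{BBKP} is already contained in Theorem \ref{Thm_cons}. The next
theorem answers the question left open there, and shows that \eqref{main4} holds for every
$b\in\RR$.

\begin{Thm}\label{Thm_crit}
Let $a,\sigma>0$ and $b=0$. Let $S$ be a positive $1/\alpha$-stable random variable with
$\EE\ee^{-pS}=\exp\{-\frac a\delta(\alpha p)^{1/\alpha}\}$, $p\geq0$. Then, as $T\to\infty$,
\[
 T^{\alpha/2}\,\hb_T\distr\frac{\sigma Z}{\sqrt S},\qquad
 \frac{\sqrt{A_T}}\sigma\,\hb_T\distr\cN(0,1).
\]
\end{Thm}

\begin{proof}
Put $\kappa:=\delta^\alpha/\alpha$, and let $\lambda,T>0$. The function
$f(t):=(\lambda^{1-\alpha}+\kappa(\alpha-1)(T-t))^{-1/(\alpha-1)}$ on $[0,T]$ increases to
$f(T)=\lambda$ and satisfies $f'=\kappa f^\alpha\leq R(f)$. Thus $\cE^f$ is a bounded martingale,
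and $\cE^f_T\leq\exp\{-\lambda Y_T+a\int_0^Tf\}$. Since
$\int_0^Tf=\kappa^{-1}\int_{f(0)}^\lambda z^{1-\alpha}\,\dd z$, taking means gives
\begin{equation}\label{tight}
 \EE\ee^{-\lambda Y_T}\geq
 \exp\Bigl\{-\lambda y_0-\frac{a\lambda^{2-\alpha}}{\kappa(2-\alpha)}\Bigr\}.
\end{equation}

For $\zeta\in\RR$ let $U_t:=\exp\{\ii\zeta M_t+(\zeta^2/2+\ii\sigma\lambda\zeta)A_t\}$. Then
\[
 \dd U=\ii\zeta U\,\dd M+\ii\sigma\lambda\zeta U\,\dd A,\qquad
 \dd[\cE^\lambda,U]=-\ii\sigma\lambda\zeta\,\cE^\lambda U\,\dd A,
\]
so $\cE^\lambda U$ is a local martingale. Fix $\xi\in\RR$ and $q>0$, and put $p:=q+\xi^2/2$. Take
$\zeta=\xi T^{-\alpha/2}$, and let $\lambda=\lambda_T>0$ solve $R(\lambda_T)=pT^{-\alpha}$. As
$R(\lambda)\sim\kappa\lambda^\alpha$ at $0$, we have $T\lambda_T\to(p/\kappa)^{1/\alpha}$. By
\eqref{Wald}, $|\cE^\lambda_tU_t|\leq\ee^{a\lambda t}$, so $\cE^\lambda U$ is a martingale, and
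\[
 \EE\Bigl[\ee^{\ii\xi T^{-\alpha/2}M_T-qT^{-\alpha}A_T}\,
          \ee^{-\lambda_TY_T+\ii\sigma\xi\lambda_TT^{-\alpha/2}A_T}\Bigr]
 =\ee^{-\lambda_T(y_0+aT)}\to\EE\ee^{-pS}.
\]
Because $x\ee^{-qx}\leq1/q$ for $x\geq0$, deleting the second exponential factor changes the
expectation by at most
\[
 \EE\bigl(1-\ee^{-\lambda_TY_T}\bigr)+\frac{\sigma|\xi|}q\,\lambda_TT^{\alpha/2}.
\]
This tends to $0$, by \eqref{tight} and since $\lambda_T=O(1/T)$ and $\alpha<2$. By the criterion
\eqref{FL} we obtain \eqref{joint}, and so \eqref{transfer}, with $r_T=T^\alpha$ and $\eta=S$.
\end{proof}

\section{Asymptotic behavior of the MLE in the supercritical case}\label{sec_super}

Let $b<0$. Then $R$ has a unique positive zero $\theta_0$, and $R<0$ on $(0,\theta_0)$. Put
\[
 K(\lambda):=\lambda\exp\Bigl\{\int_0^\lambda\Bigl(\frac b{R(z)}-\frac1z\Bigr)\dd z\Bigr\},
 \qquad\lambda\in(0,\theta_0).
\]
By \eqref{R} the integrand is positive and is $O(z^{\alpha-2})$ at $0$. So $K$ is finite,
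$K(\lambda)\geq\lambda$, and $K(\lambda)\sim\lambda$ as $\lambda\downarrow0$. The derivative
$(\log K)'=b/R$ is positive, and it is not integrable at $\theta_0$, because $R$ is $C^1$ and
vanishes there. Thus $K$ is an increasing $C^1$ diffeomorphism of $(0,\theta_0)$ onto
$(0,\infty)$.

\begin{Thm}\label{Thm_V}
Let $a,\sigma\geq0$ and $b<0$. There is a finite random variable $V\geq0$ such that
$\ee^{bt}Y_t\as V$ and $\ee^{bt}A_t\as-V/b$ as $t\to\infty$, and
\begin{equation}\label{LapV}
 \EE\ee^{-xV}=\exp\Bigl\{-y_0K^{-1}(x)+\int_0^{K^{-1}(x)}\frac{az}{R(z)}\,\dd z\Bigr\},
 \qquad x>0 .
\end{equation}
If $a>0$, then $\PP(V>0)=1$.
\end{Thm}

\begin{proof}
For $x>0$ let $f(t):=K^{-1}(x\ee^{bt})$. Differentiating $\log K(f(t))=\log x+bt$ gives
$f'=R(f)$. Also $f(t)\leq x\ee^{bt}$, and $f(t)\sim x\ee^{bt}$ as $t\to\infty$. By Lemma
\ref{Lem_mart},
\[
 \cE^f_t=\exp\Bigl\{-f(t)Y_t+a\int_0^tf(s)\,\dd s\Bigr\}\leq\ee^{ax/|b|}
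\]
is a bounded martingale. It converges almost surely, so $\ee^{bt}Y_t$ has an almost sure limit
$V\in[0,\infty]$. The identity $\EE\cE^f_\infty=\cE^f_0$ reads
\begin{equation}\label{LapV2}
 \EE\ee^{-xV}=\exp\Bigl\{-y_0K^{-1}(x)-a\int_0^\infty K^{-1}(x\ee^{bt})\,\dd t\Bigr\},
\end{equation}
which is \eqref{LapV} after the substitution $z=f(t)$, $\dd z=R(z)\,\dd t$.

The right side of \eqref{LapV2} is at least $\ee^{-x(y_0+a/|b|)}$, so letting $x\downarrow0$
shows that $V<\infty$ almost surely. As $x\uparrow\infty$, the integrand in \eqref{LapV2}
increases to the constant $\theta_0>0$, so the integral tends to $\infty$. Hence $\PP(V=0)=0$ if
$a>0$. Finally, a convergent c\`adl\`ag path is bounded, so dominated convergence gives
$\ee^{bt}A_t=\int_0^t\ee^{bs}\,\ee^{b(t-s)}Y_{t-s}\,\dd s\as-V/b$.
\end{proof}

In \cite[Theorem 7.1]{BBKP} the number $K^{-1}(x)$, denoted there by $-\psi^*_{-x}$, is also
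described as $\lim_{t\to\infty}v_t(x\ee^{bt})$, where $v_t(\lambda)$ is the solution of
$\partial_tv=-R(v)$, $v_0=\lambda$. This follows as well. The differentiation above shows that
$v_t(\lambda)=K^{-1}(K(\lambda)\ee^{-bt})$ for $\lambda\in(0,\theta_0)$, and
$K(x\ee^{bt})\ee^{-bt}\to x$.

\begin{Thm}\label{Thm_super}
Let $a,\sigma>0$ and $b<0$, and let $V$ be as in Theorem \ref{Thm_V}. Then, as $T\to\infty$,
\[
 \ee^{-bT/2}(\hb_T-b)\distr\sigma Z\Bigl(-\frac Vb\Bigr)^{-1/2},\qquad
 \frac{\sqrt{A_T}}\sigma\,(\hb_T-b)\distr\cN(0,1).
\]
\end{Thm}

\begin{proof}
Theorems \ref{Thm_V} and \ref{Thm_mart}(ii) give \eqref{joint}, and so \eqref{transfer}, with
$r_T=\ee^{-bT}$ and $\eta=-V/b$.
\end{proof}

Theorems \ref{Thm_cons}, \ref{Thm_sub} and \ref{Thm_super} together prove
\eqref{main1}--\eqref{main4}.

\appendix

\section{Limit theorems for continuous local martingales}\label{app}

In this appendix $M$ is any continuous local martingale with $M_0=0$, $A:=\langle M\rangle$, and
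$\eta\geq0$ is a finite random variable. The material is classical and is included for
completeness.

By the continuity theorem for Fourier--Laplace transforms, \eqref{joint} holds as soon as
\begin{equation}\label{FL}
 \EE\exp\Bigl\{\ii\xi\frac{M_T}{\sqrt{r_T}}-q\frac{A_T}{r_T}\Bigr\}
 \to\EE\ee^{-(q+\xi^2/2)\eta}\qquad\text{for all $\xi\in\RR$ and $q>0$.}
\end{equation}
Indeed, $\xi=0$ gives $A_T/r_T\distr\eta$. This tightness allows us to let $q\downarrow0$, so
$M_T/\sqrt{r_T}$ converges in law too. The pairs are therefore tight, and every limit point has
the same transform as $(\sqrt\eta\,Z,\eta)$.

The next theorem consists of special cases of Liptser and Shiryaev \cite[Lemma 17.4]{LS} and
van Zanten \cite[Theorem 4.1]{Zan}.

\begin{Thm}\label{Thm_mart}
{\rm(i)} If $A_T\as\infty$ as $T\to\infty$, then $M_T/A_T\as0$.

\noindent{\rm(ii)} If $r_T\to\infty$ is deterministic and $A_T/r_T\stoch\eta$, then \eqref{joint}
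holds.
\end{Thm}

\begin{proof}
(i) By the Dambis--Dubins--Schwarz theorem, $M_T=B_{A_T}$ for a Wiener process $B$, and
$B_u/u\as0$ as $u\to\infty$.

(ii) Fix $\xi\in\RR$ and $q,k>0$. Put $p:=q+\xi^2/2$ and $\tau:=T\wedge\inf\{t:A_t\geq kr_T\}$.
The martingales
$H^{(T)}_t:=\exp\{\ii\xi M_{t\wedge\tau}/\sqrt{r_T}+\xi^2A_{t\wedge\tau}/(2r_T)\}$ are bounded by
$\ee^{\xi^2k/2}$, and $H^{(T)}_s\to1$ as $T\to\infty$ for each fixed $s$. Hence
$\EE(H^{(T)}_TG)\to\EE G$ for bounded $\cF_s$-measurable $G$, and by approximation in $L^1$ for
all bounded $\sigma(\bigcup_s\cF_s)$-measurable $G$. Take $G=\ee^{-p(\eta\wedge k)}$, which is
the $L^1$ limit of $\ee^{-pA_\tau/r_T}$. We get
\[
 \EE\exp\Bigl\{\ii\xi\frac{M_\tau}{\sqrt{r_T}}-q\frac{A_\tau}{r_T}\Bigr\}
 =\EE\bigl(H^{(T)}_T\ee^{-pA_\tau/r_T}\bigr)\to\EE\ee^{-p(\eta\wedge k)} .
\]
Replacing $\tau$ by $T$ changes the left side by at most $2\ee^{-qk}$. Letting $k\to\infty$ gives
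\eqref{FL}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFKR}
{\sc Abdellatif, M., Friesen, M., Kuchling, P.} and {\sc R\"udiger, B.} (2022).
Limit theorems for time averages of continuous-state branching processes with immigration.
arXiv:2208.12695.

\bibitem{BBKP}
{\sc Barczy, M., Ben Alaya, M., Kebaier, A.} and {\sc Pap, G.} (2019).
Asymptotic properties of maximum likelihood estimator for the growth rate of a stable CIR process
based on continuous time observations. {\em Statistics} {\bf 53} 533--568. arXiv:1711.02140.

\bibitem{BLP}
{\sc Barczy, M., Li, Z.} and {\sc Pap, G.} (2015).
Yamada--Watanabe results for stochastic differential equations with jumps.
{\em Int. J. Stoch. Anal.} {\bf 2015}, Article 460472.

\bibitem{CPU}
{\sc Caballero, M. E., P\'erez Garmendia, J. L.} and {\sc Uribe Bravo, G.} (2013).
A Lamperti-type representation of continuous-state branching processes with immigration.
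{\em Ann. Probab.} {\bf 41} 1585--1627. arXiv:1012.2346.

\bibitem{FMY}
{\sc Foucart, C., Ma, C.} and {\sc Yuan, L.} (2021).
Limit theorems for continuous-state branching processes with immigration. arXiv:2009.12564.

\bibitem{FuLi}
{\sc Fu, Z.} and {\sc Li, Z.} (2010).
Stochastic equations of non-negative processes with jumps.
{\em Stochastic Process. Appl.} {\bf 120} 306--330.

\bibitem{Grey}
{\sc Grey, D. R.} (1974).
Asymptotic behaviour of continuous time, continuous state-space branching processes.
{\em J. Appl. Probab.} {\bf 11} 669--677.

\bibitem{JS}
{\sc Jacod, J.} and {\sc Shiryaev, A. N.} (2003).
{\em Limit Theorems for Stochastic Processes}, 2nd ed. Springer, Berlin.

\bibitem{KK}
{\sc Kevei, P.} and {\sc Kubatovics, K.} (2025).
Heavy-tailed critical Galton--Watson processes with immigration. arXiv:2510.02004.

\bibitem{Li}
{\sc Li, Z.} (2011). {\em Measure-Valued Branching Markov Processes}. Springer, Heidelberg.

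\bibitem{Li2}
{\sc Li, Z.} (2019). Continuous-state branching processes with immigration. arXiv:1901.03521.

\bibitem{LiMa}
{\sc Li, Z.} and {\sc Ma, C.} (2015).
Asymptotic properties of estimators in a stable Cox--Ingersoll--Ross model.
{\em Stochastic Process. Appl.} {\bf 125} 3196--3233.

\bibitem{LS}
{\sc Liptser, R. S.} and {\sc Shiryaev, A. N.} (2001).
{\em Statistics of Random Processes II. Applications}, 2nd ed. Springer, Berlin.

\bibitem{Ove}
{\sc Overbeck, L.} (1998). Estimation for continuous branching processes.
{\em Scand. J. Statist.} {\bf 25} 111--126.

\bibitem{Zan}
{\sc van Zanten, H.} (2000).
A multivariate central limit theorem for continuous local martingales.
{\em Statist. Probab. Lett.} {\bf 50} 229--235.

\end{thebibliography}

\end{document}
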